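\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*\argmin{arg\,min}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\fair}{\mathrm{fair}}

\title{\bf Fair Regression under Demographic Parity:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
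\maketitle

\begin{abstract}
Feng, Wang, Wong and Zhang (2026) estimate the optimal predictor under demographic parity, for a general loss, by regressing the response on estimated within-group ranks. We give a short proof of their convergence rate that uses no entropy bounds, chaining, peeling or preliminary consistency theorem. Ranks form a regular grid however inaccurate the fitted scores are, so the troublesome term in the analysis is a Riemann sum for an integral that vanishes. The proof needs only a second moment of the first-step error. It gives the faster rate $r_{n,d}\vee n^{-k/(2k+1)}$, where $r_{n,d}$ is the first-step rate and $k$ is the smoothness. The fitted scores must have no ties, which a small jitter ensures. When ties are allowed, we show that the originally stated rate is false, and the same proof gives the sharp exponent of $r_{n,d}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
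Demographic parity asks that a prediction have the same distribution in every protected group. For a large class of losses, \citet{feng2026} show that the best such predictor applies one common quantile function to each individual's rank within their group. They estimate it in two steps, first fitting a score and then regressing the response on the within-group ranks of that score. Their main theorem (Theorem~2 for the quantile function and Theorem~3 for the predictor) states that the $L_2$ error is
\begin{equation}\label{eq-old}
O_p\Big(\{r_{n,d}\sqrt{\log n}\}^{\alpha}\vee n^{-\alpha/2}\Big),\qquad \alpha=\frac{2k+1}{2k+3}.
\end{equation}
Here the quantile function has $k\ge2$ bounded derivatives, and the score has sub-Gaussian error of size $r_{n,d}$. If this error has only $2m$ moments, the first term becomes $r_{n,d}^{\alpha m/(m+1)}$.

The original argument establishes consistency and then combines peeling with bracketing bounds for three function classes. Expanding the loss in the rank error brings in the derivative of the estimation error $g$, which is bounded there by $\|g'\|_2\le C\|g\|_2^{(2k-1)/(2k+1)}$. That inequality fails for $g(u)=N^{-k}\cos(2\pi Nu)$ as $N\to\infty$. The valid exponent is $1-1/k$, and it yields only $k/(k+1)$ in place of $\alpha$. A proof of \eqref{eq-old} therefore has to treat this term differently.

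We make two contributions. The first is a short proof of \eqref{eq-old} and of its moment version, with a faster rate (Theorem~\ref{thm-main} and Corollary~\ref{cor-main}). We leave $g$ evaluated at the estimated ranks, which in a group of size $n_s$ are exactly $1/n_s,2/n_s,\dots,1$. The term that produced $g'$ is then a Riemann sum, and the corresponding integral is zero by optimality. The two noise terms that remain are handled by a single variance computation in a Hilbert space.

The second contribution concerns the hypotheses. Our proof uses two conditions that the original theorem does not list. One is the model in Section~3 of \citet{feng2026}, through which they identify the target as the optimal fair predictor. The other is the absence of ties among the fitted scores. No proof can omit either one, because \eqref{eq-old} is false without it (Proposition~\ref{prop-counter}). With ties, we prove that the correct exponent of $r_{n,d}$ is $k/(k+1)$.

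\subsection{Related works}
The closest work is \citet{feng2026}, to whom the model, the estimator and the statement of Proposition~\ref{prop-char} are due. For squared loss, the optimal fair predictor was found by \citet{chzhen2020} and \citet{legouic2020}. Also for squared loss, and for a different estimator, \citet{fukuchi2025} bounds the mean squared error by that of the first step plus a nonparametric term. Our bound has the same form. \citet{wang2026} treat approximate parity by rearrangement and obtain rates for a plug-in estimator that needs the conditional expected loss to be known. We know of no other proof of \eqref{eq-old}. The second step is a regression on a generated covariate, a problem studied for local linear smoothers by \citet{mammen2012}.

Several of our tools are standard. Proposition~\ref{prop-char} rests on the rearrangement inequality \citep{lorentz1953,cambanis1976,tchen1980} and on the monotonicity of minimizers \citep{topkis1978}. The cancellation in Proposition~\ref{prop-score} is the first-order condition for a barycenter; compare \citet{agueh2011}. Lemma~\ref{lem-noise} combines localization by a negative quadratic term \citep{liang2015}, the contraction principle of \citet{ledoux1991} in the form given by \citet{meir2003}, and a Hilbert norm familiar from kernel methods and smoothing splines \citep{mendelson2002,shang2013}. We prove each of these in the form needed. What we add is the Riemann sum argument, the Lipschitz bound that permits it, the rank bound in Lemma~\ref{lem-rank}, and the counterexamples.

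\section{Problem setup}\label{sec:setup}
We observe features $X$, a group label $S$ with finitely many values, and a real response $Y$. Put $r_s=\mP(S=s)>0$, and let $X^s$ have the law of $X$ given $S=s$. A predictor $f$ is \emph{fair} if the law of $f(X^s,s)$ does not depend on $s$. Given a loss $\cL\ge0$, the aim is to minimize the risk $\mE[\cL(f(X,S),Y)]$ over fair predictors, and we suppose that the infimum is finite. Primes on $\cL$ denote derivatives in its first argument.

Let $\|\cdot\|_2$ be the norm of $L^2([0,1])$. We write $d(Q_1,Q_2)=\|Q_1-Q_2\|_2$ for functions on $[0,1]$, and $d^2(f_1,f_2)=\mE_{X,S}[(f_1-f_2)^2(X,S)]$ for predictors. Assumptions are numbered as in \citet{feng2026}.

\section{Characterization of the optimal fair predictor}\label{sec:char}
\begin{assumption}\label{a1}
For some real-valued score $f^*$, the response $Y$ is conditionally independent of $(X,S)$ given $f^*(X,S)$.
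\end{assumption}

Let $F_s^*$ and $Q_s^*$ be the distribution and quantile functions of $f^*(X^s,s)$. Define the cost $\cC(x,q)=\mE[\cL(q,Y)\mid f^*(X,S)=x]$.

\begin{assumption}\label{a2}
The functions $F_s^*$ and $\cC$ are continuous.
\end{assumption}

\begin{assumption}\label{a3}
The cost is twice differentiable, with $\partial_x\partial_q\cC(x,q)<0$ everywhere.
\end{assumption}

The true rank $U=F_S^*(f^*(X,S))$ is uniform on $[0,1]$ and independent of $S$, and $f^*(X,S)=Q_S^*(U)$ almost surely. Every predictor $Q(U)$ is therefore fair, with risk
\[
\mE[\cL(Q(U),Y)]=\int_0^1H_u(Q(u))\,du,\qquad H_u(q):=\sum_sr_s\,\cC(Q_s^*(u),q).
\]
Let $\tQ$ minimize this risk over quantile functions, and set $f^*_{\fair}(x,s)=\tQ\circ F_s^*\circ f^*(x,s)$. The next result contains Propositions~2 and~3 of \citet{feng2026}. All proofs are in the Appendix.

\begin{proposition}\label{prop-char}
Let Assumptions~\ref{a1}--\ref{a3} hold.
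\begin{enumerate}
\item[(i)] If $f$ is fair and $f(X,S)$ has quantile function $Q$, then the risk of $f$ is at least that of $Q(U)$. If the two are equal and finite, then $f(X,S)=Q(U)$ almost surely. In particular, $f^*_{\fair}$ is an optimal fair predictor.
\item[(ii)] For almost every $u$, the value $\tQ(u)$ minimizes $H_u$ over $\mathbb{R}$.
\end{enumerate}
\end{proposition}

\section{Empirical risk minimization on ranks}\label{sec:erm}
\textbf{Step 1: Scores and ranks.} An estimator $\hf$ of $f^*$ is fitted on auxiliary data. These data are independent of the i.i.d.\ sample $(X_i,S_i,Y_i)_{i=1}^n$, which has $n_s$ members in group $s$. Let $\widehat F_s$ be the empirical distribution function of the scores $\hf(X_i,s)$ in that group, with $\widehat F_s=0$ if $n_s=0$. The rank $U_i$ is estimated by $\hU_i=\widehat F_{S_i}(\hf(X_i,S_i))$.

\textbf{Step 2: The common quantile function.} For a class $\widetilde{\cQ}$ of functions on $[0,1]$, let
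\[
\hQ\in\argmin_{Q\in\widetilde{\cQ}}\sum_{i=1}^n\cL(Q(\hU_i),Y_i),\qquad \hf_{\fair}(x,s)=\hQ\circ\widehat F_s\circ\hf(x,s).
\]
We say that $\hf$ has \emph{no ties} if, given the auxiliary data, each $\hf(X^s,s)$ has a continuous distribution function.

\section{Statistical theory}\label{sec:theory}
Fix an integer $k\ge2$ and $R>0$, and let $\cQ=\{Q\in W^{k,\infty}([0,1]):\max_{0\le a\le k}\|Q^{(a)}\|_\infty\le R\}$. Define the excess loss and the excess risk by
\[
\ell_Q(u,y)=\cL(Q(u),y)-\cL(\tQ(u),y),\qquad \cE(Q)=\mE[\ell_Q(U,Y)].
\]

\begin{assumption}\label{a4}
$\tQ\in\widetilde{\cQ}\subseteq\cQ$.
\end{assumption}

\begin{assumption}\label{a5}
(i) For some $\lambda>0$, we have $\cE(Q)\ge\lambda d^2(Q,\tQ)$ for all $Q\in\cQ$. (ii) Almost surely, $\cL'(\cdot,Y)$ is bounded by $B$ and is $B$-Lipschitz on $[-R,R]$.
\end{assumption}

\begin{assumption}\label{a6}
The first-step error $\rho:=d(\hf,f^*)$ is $O_p(r_{n,d})$, where $r_{n,d}\to0$.
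\end{assumption}

\begin{assumption}\label{a7}
Each $F_s^*$ has a density bounded by $M$.
\end{assumption}

These four conditions ask no more than the original ones. Assumption~\ref{a4} allows both $\cQ$ and its nondecreasing members. Assumption~\ref{a5}(i) is the separability condition of \citet{feng2026} with a single constant $\lambda$, as it is used in their rate proof and verified in their Proposition~4. Assumption~\ref{a5}(ii) follows from the derivative bounds in their Theorems~2 and~3; the loss need not be convex. Assumption~\ref{a6} follows from either their tail condition or their moment condition.

From now on, $C$ denotes a constant that depends only on $k,R,B,\lambda,M$ and $(r_s)$. The structural fact behind the proof is that the mean derivative of the loss within each group is Lipschitz in the rank, although $Q_s^*$ need not even be continuous.

\begin{proposition}\label{prop-score}
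Under Assumptions~\ref{a1}--\ref{a5}, there are $(BR/r_s)$-Lipschitz functions $b_s:[0,1]\to[-B,B]$ such that
\[
\mE[\cL'(\tQ(U),Y)\mid X,S]=b_S(U)\qquad\text{and}\qquad\sum_sr_sb_s\equiv0.
\]
\end{proposition}

\begin{theorem}[Finite-sample bound]\label{thm-main}
Under Assumptions~\ref{a1}--\ref{a5} and~\ref{a7}, for every $n\ge1$,
\[
\mE\big[d^2(\hQ,\tQ)+d^2(\hf_{\fair},f^*_{\fair})\,\big|\,\hf\,\big]\le Cn^{-\frac{2k}{2k+1}}+
\begin{cases}
C\rho^2&\text{if $\hf$ has no ties},\\
C\rho^{\frac{2k}{k+1}}&\text{in general}.
\end{cases}
\]
\end{theorem}

\begin{corollary}[Rate of convergence]\label{cor-main}
Let Assumptions~\ref{a1}--\ref{a7} hold. If $\hf$ has no ties, then $d(\hQ,\tQ)$ and $d(\hf_{\fair},f^*_{\fair})$ are
\[
O_p\big(r_{n,d}\vee n^{-k/(2k+1)}\big).
\]
Hence they satisfy \eqref{eq-old}, and its moment version for every $m\ge1$. For general $\hf$ they are $O_p(r_{n,d}^{k/(k+1)}\vee n^{-k/(2k+1)})$, which gives the moment version for $m\le2k^2+3k$.
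\end{corollary}

The corollary follows by Markov's inequality, since $\alpha<1$, $\alpha/2<k/(2k+1)$, and $\alpha m/(m+1)\le k/(k+1)$ exactly when $m\le2k^2+3k$.

\begin{remark}[Removing ties]\label{rm-jitter}
Any first step can be made free of ties by jittering, as in \citet{chzhen2020}. Append to $X$ an independent uniform variable $\omega\in[0,1]$, and replace $\hf$ by $\hf+\omega/n$. The model is unchanged and $\rho$ grows by at most $1/n$, so the faster rate applies.
\end{remark}

The last result shows that the two conditions discussed in the Introduction are needed.

\begin{proposition}\label{prop-counter}
Let $k\ge2$ and $R=2$, and let $\widetilde{\cQ}$ be $\cQ$ or its nondecreasing members. There are two examples, each with a fixed law of $(X,S,Y)$ and $r_{n,d}\asymp n^{-1/4}$, that satisfy Assumption~\ref{a1} and all hypotheses listed in Theorems~2 and~3 of \citet{feng2026}, and have the following properties for some $c>0$.
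\begin{enumerate}
\item[(i)] Assumptions~\ref{a2} and~\ref{a3} hold and $\hf$ has ties. With probability tending to one, both errors exceed $c\,r_{n,d}^{k/(k+1)}$.
\item[(ii)] Assumptions~\ref{a2} and~\ref{a3} are not imposed and $\hf$ has no ties. With probability tending to one, both errors exceed $c\,(r_{n,d}/\log^2n)^{k/(k+1)}$.
\end{enumerate}
Since $k/(k+1)<\alpha$, the rate \eqref{eq-old} fails in both examples.
\end{proposition}

\section{Discussion}
An error in the first step permutes the estimated ranks within each group but leaves the set of ranks unchanged. This is why it enters the final rate linearly. Ties change that set, and can do so differently in different groups, so it is advisable to break them when the first step is piecewise constant. Like the original theorem, our rate requires a smooth loss. It allows the Huber loss, while the pinball loss would need a further argument.

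\appendix
\section{Appendix}
\subsection{Technical details}\label{sec:proof}
In this subsection we condition on $\hf$. We write $g=Q-\tQ$ for $Q\in\cQ$, and $\hg=\hQ-\tQ$. Besides basic probability, we quote only the classical inequality for intermediate derivatives \citep[Theorem~5.2]{adams2003}: for $\varphi\in W^{k,2}([0,1])$ and $0<h\le1$,
\begin{equation}\label{eq-interp}
h\|\varphi'\|_2\le C_k\|\varphi\|_{(h)},\qquad\text{where}\quad\|\varphi\|_{(h)}^2:=\|\varphi\|_2^2+h^{2k}\|\varphi^{(k)}\|_2^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop-char}]
By Assumption~\ref{a3},
\begin{equation}\label{eq-swap}
q\mapsto\cC(x',q)-\cC(x,q)\quad\text{is strictly decreasing whenever }x<x'.
\end{equation}

(i) This part identifies the target and is not needed for the rate. Fix $s$, and let $(Z,W)$ be any pair whose marginal quantile functions are $Q_s^*$ and $Q$, such as $(f^*,f)(X^s,s)$. By \eqref{eq-swap}, exchanging the second coordinates of two oppositely ordered pairs strictly lowers their total cost. The average cost of $N$ independent copies of $(Z,W)$ is thus at least that of the sorted pairing, which is the integral of $\cC$ along the two empirical quantile functions. Almost surely these converge almost everywhere, so the strong law and Fatou's lemma give
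\[
\mE[\cC(Z,W)]\ge\int_0^1\cC(Q_s^*(u),Q(u))\,du.
\]
Averaging over $s$ proves the inequality.

Suppose that both sides are equal and finite, and let $(Z',W')$ be an independent copy. Then $(Z-Z')(W-W')\ge0$ almost surely. Otherwise, sorting the two pairs and picking one at random would give a cheaper pair with the same marginals. Hence $\mP(W'<w)\le F_s^*(z)\le\mP(W'\le w)$ for almost every value $(z,w)$ of $(Z,W)$. So $W$ is a quantile of its own law at the uniform level $F_s^*(Z)$. Quantiles are unique at all but countably many levels, and therefore $W=Q(F_s^*(Z))$ almost surely.

(ii) For $t\in\mathbb{N}$, let $Q_t(u)$ be the least minimizer of $H_u$ on $[\tQ(u)-t,\tQ(u)+t]$. If $u<v$ and $Q_t(u)>Q_t(v)$, then both values lie in both intervals, and minimality gives $(H_v-H_u)(Q_t(u))\ge(H_v-H_u)(Q_t(v))$. This contradicts \eqref{eq-swap}, as each $Q_s^*$ is strictly increasing. Thus $Q_t$ is nondecreasing, and its risk is at least that of $\tQ$. Since $H_u(Q_t(u))\le H_u(\tQ(u))$ for all $u$, equality holds almost everywhere. Now let $t\to\infty$.
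\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-score}]
Put $\psi_s(u,q)=\partial_q\cC(Q_s^*(u),q)$ and $b_s(u)=\psi_s(u,\tQ(u))$. For $u$ in a set $D$ of full measure, dominated convergence gives $\psi_s(u,q)=\mE[\cL'(q,Y)\mid f^*(X,S)=Q_s^*(u)]$ for $|q|\le R$. With Assumption~\ref{a1}, this is the first identity. It also shows that $\psi_s(u,\cdot)$ is bounded by $B$ and $B$-Lipschitz on $[-R,R]$. By Proposition~\ref{prop-char}(ii), we may choose $D$ so that $\sum_sr_sb_s(u)=H_u'(\tQ(u))=0$ on $D$.

Let $u<v$ in $D$. By Assumption~\ref{a3}, $\psi_s$ decreases in its first argument, so
\[
b_s(v)-b_s(u)\le\psi_s(u,\tQ(v))-\psi_s(u,\tQ(u))\le BR(v-u).
\]
These upper bounds for the other groups give a lower bound for group $s$:
\[
r_s\{b_s(u)-b_s(v)\}=\sum_{s'\ne s}r_{s'}\{b_{s'}(v)-b_{s'}(u)\}\le BR(v-u).
\]
Hence $b_s$ is $(BR/r_s)$-Lipschitz on $D$, and we redefine it off $D$ by continuity.
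\end{proof}

\begin{lemma}\label{lem-noise}
Let $(V_i,A_i,Z_i)$, $1\le i\le n$, be independent, where $V_i\in[0,1]$, $\mE[A_i^2]\le A^2$, and $Z_i$ is a random function on $\cQ$ with $Z_i(\tQ)=0$ and $|Z_i(Q_1)-Z_i(Q_2)|\le A_i|Q_1(V_i)-Q_2(V_i)|$. For every $c>0$, the nonnegative variable
\[
\Gamma=\sup_{Q\in\cQ}\Big\{\frac1n\sum_{i=1}^n\big(\mE[Z_i(Q)]-Z_i(Q)\big)-c\|g\|_2^2\Big\}
\]
satisfies $\mE[\Gamma]\le C(c+A^2/c)\,n^{-2k/(2k+1)}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-noise}]
Let $\sigma_i$ be independent random signs. We claim that
\begin{equation}\label{eq-sym}
\mE[\Gamma]\le\mE\sup_Q\Big\{\frac2n\sum_i\sigma_iZ_i(Q)-c\|g\|_2^2\Big\}\le\mE\sup_Q\Big\{\frac2n\sum_i\sigma_iA_ig(V_i)-c\|g\|_2^2\Big\}.
\end{equation}
The first inequality is symmetrization: replace $\mE[Z_i]$ by an independent copy of $Z_i$ using Jensen's inequality, multiply each difference by $\sigma_i$, and split the supremum into two halves. For the second, replace one summand at a time, with everything but $\sigma_i$ held fixed. For any bounded $\Psi$,
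\[
2\,\mE_{\sigma_i}\sup_Q\{\sigma_iZ_i(Q)+\Psi(Q)\}=\sup_{Q_1,Q_2}\big\{|Z_i(Q_1)-Z_i(Q_2)|+\Psi(Q_1)+\Psi(Q_2)\big\},
\]
and the right side does not decrease when $Z_i(Q)$ is replaced by $A_ig(V_i)$.

By \eqref{eq-interp}, $\|\varphi\|_\infty^2\le\|\varphi\|_2^2+2\|\varphi\|_2\|\varphi'\|_2\le Ch^{-1}\|\varphi\|_{(h)}^2$. So in the Hilbert space with norm $\|\cdot\|_{(h)}$, evaluation at $v$ is the inner product with an element $K_v$ such that $\|K_v\|_{(h)}^2\le C/h$. Put $\zeta=n^{-1}\sum_i\sigma_iA_iK_{V_i}$. The signs are independent, so $\mE\|\zeta\|_{(h)}^2\le CA^2/(nh)$. The last expression in braces in \eqref{eq-sym} equals
\[
2\langle\zeta,g\rangle_{(h)}-c\|g\|_{(h)}^2+ch^{2k}\|g^{(k)}\|_2^2\le c^{-1}\|\zeta\|_{(h)}^2+4cR^2h^{2k}.
\]
Take $h=n^{-1/(2k+1)}$.
\end{proof}

Let the index $0$ refer to an independent test point, and put $\Delta_i=|\hU_i-U_i|$ for $0\le i\le n$. For $i\ge1$, let $t_i$ be the jump of $\widehat F_{S_i}$ at $\hf(X_i,S_i)$.

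\begin{lemma}\label{lem-rank}
Under Assumption~\ref{a7}, $\mE[\Delta_i^2]\le C(\rho^2+n^{-1})$ and $\mE[t_i^2]\le C(\rho^2+n^{-2})$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-rank}]
Condition on the labels. Since $\Delta_i,t_i\le1$, Hoeffding's inequality lets us assume that $n_s\ge r_sn/2$ for all $s$. Consider only indices in the group $s=S_i$. Put $e_j=M|\hf(X_j,s)-f^*(X_j,s)|$, so that $|F_s^*(\hf(X_j,s))-U_j|\le e_j$. Call a sample index $j\ne i$ a \emph{neighbor} if $|U_i-U_j|\le e_i+e_j$, and let $N$ be the number of neighbors. For any other $j\ne i$, the fitted scores of $i$ and $j$ are strictly ordered in the same way as $U_i$ and $U_j$. Hence
\[
t_i\le\frac{N+1}{n_s},\qquad\Delta_i\le\frac{N}{n_s}+\Big|\frac1{n_s}\sum_{j\ge1:\,S_j=s}\big(\mathbf 1\{U_j\le U_i\}-U_i\big)\Big|.
\]
The last term has second moment at most $1/n_s$, as its summands are orthogonal and bounded by one. If $j\ne l$ are both neighbors, then $U_i,U_j,U_l$ lie within $4\max(e_i,e_j,e_l)$ of one another. The three observations are independent and have uniform true ranks. A union bound over the index attaining the maximum therefore bounds the probability of this event by $3\,\mE[(8e_i)^2]\le C\rho^2$. Thus $\mE[N(N-1)]\le Cn_s^2\rho^2$, and both claims follow from $(N+1)^2\le3N(N-1)+4$.
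\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Put $\xi_i=\cL'(\tQ(U_i),Y_i)$, $\eta_i=\xi_i-b_{S_i}(U_i)$ and $c=\lambda/10$.

\emph{Decomposition.} The derivative of $v\mapsto\ell_Q(v,Y_i)-\xi_ig(v)$ is
\[
\{\cL'(Q(v),Y_i)-\xi_i\}Q'(v)-\{\cL'(\tQ(v),Y_i)-\xi_i\}\tQ'(v).
\]
Between $U_i$ and $\hU_i$ its absolute value is at most $C(|g(U_i)|+\Delta_i)$. Therefore
\begin{equation}\label{eq-taylor}
\ell_Q(\hU_i,Y_i)\ge\ell_Q(U_i,Y_i)-\xi_ig(U_i)+\xi_ig(\hU_i)-C\Delta_i(|g(U_i)|+\Delta_i).
\end{equation}
Since $b_{S_i}$ and $g$ are Lipschitz, replacing $\xi_ig(\hU_i)$ by $\{\eta_i+b_{S_i}(\hU_i)\}g(\hU_i)$ changes only the constant in the last term. That term is at most $\frac\lambda2g(U_i)^2+C\Delta_i^2$ in absolute value, so
\begin{equation}\label{eq-decomp}
\ell_Q(\hU_i,Y_i)\ge Z_i(Q)+\eta_ig(\hU_i)+(b_{S_i}g)(\hU_i)-C\Delta_i^2,
\end{equation}
where $Z_i(Q)=\ell_Q(U_i,Y_i)-\xi_ig(U_i)-\frac\lambda2g(U_i)^2$.

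\emph{The two noise terms.} We have $\mE[\xi_ig(U_i)]=\int\sum_sr_sb_sg=0$, so $\mE[Z_i(Q)]\ge\frac\lambda2\|g\|_2^2$ by Assumption~\ref{a5}(i). Given all the pairs $(X_j,S_j)$, the $\hU_i$ are fixed and the $\eta_i$ are independent, centered and bounded by $2B$. Apply Lemma~\ref{lem-noise} to $Z_i$ with $V_i=U_i$, and conditionally to $\eta_ig(\hU_i)$ with $V_i=\hU_i$. For all $Q\in\cQ$, this gives
\[
\frac1n\sum_iZ_i(Q)\ge\Big(\frac\lambda2-c\Big)\|g\|_2^2-\Gamma_1,\qquad\frac1n\sum_i\eta_ig(\hU_i)\ge-c\|g\|_2^2-\Gamma_2,
\]
with $\mE[\Gamma_1+\Gamma_2]\le Cn^{-2k/(2k+1)}$.

\emph{The Riemann sum.} Without ties, the estimated ranks in group $s$ are $1/n_s,\dots,n_s/n_s$. Since $b_sg$ is $C$-Lipschitz and $\sum_sr_sb_s=0$,
\begin{equation}\label{eq-riemann}
\frac1n\sum_i(b_{S_i}g)(\hU_i)\ge\sum_s\frac{n_s}n\int_0^1b_sg-\frac Cn=\sum_s\Big(\frac{n_s}n-r_s\Big)\int_0^1b_sg-\frac Cn\ge-c\|g\|_2^2-\Gamma_3.
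\end{equation}
Here $\Gamma_3=C\sum_s(n_s/n-r_s)^2+C/n$ has mean at most $C/n$.

\emph{Conclusion.} Average \eqref{eq-decomp} over $i$ at $Q=\hQ$. The left side is at most zero by the definition of $\hQ$, so
\[
\Big(\frac\lambda2-3c\Big)\|\hg\|_2^2\le\Gamma_1+\Gamma_2+\Gamma_3+\frac Cn\sum_i\Delta_i^2.
\]
Lemma~\ref{lem-rank} now gives $\mE\|\hg\|_2^2\le C(\rho^2+n^{-2k/(2k+1)})$. The same bound holds for the predictor, because $|\hQ(\hU_0)-\tQ(U_0)|\le R\Delta_0+|\hg(U_0)|$ and $U_0$ is uniform and independent of $\hg$. This proves the theorem when there are no ties.

\emph{Ties.} Only the quadrature error in \eqref{eq-riemann} changes. The estimated ranks in group $s$ cut $(0,1]$ into intervals $I$, and their empirical law puts mass $|I|$ at the right endpoint of $I$. Hence their average of a Lipschitz function $\varphi$ differs from $\int_0^1\varphi$ by at most
\[
\sum_I|I|\int_I|\varphi'|\le\Big(\sum_I|I|^3\Big)^{1/2}\|\varphi'\|_2=\Big(\frac1{n_s}\sum_{i:S_i=s}t_i^2\Big)^{1/2}\|\varphi'\|_2.
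\]
Taking $h=(\|g\|_2/2R)^{1/k}$ in \eqref{eq-interp} gives
\begin{equation}\label{eq-mult}
\|g\|_2+\|g'\|_2\le C\|g\|_2^{1-1/k}.
\end{equation}
With $\tau^2=n^{-1}\sum_it_i^2$, the error $C/n$ in \eqref{eq-riemann} thus becomes $C\tau\|g\|_2^{1-1/k}\le c\|g\|_2^2+C\tau^{2k/(k+1)}$. By Lemma~\ref{lem-rank} and Jensen's inequality, $\mE[\tau^{2k/(k+1)}]\le C(\rho+n^{-1})^{2k/(k+1)}$. We conclude as before, with $4c$ in place of $3c$. Both estimation errors are at most $2R$, so we may assume $\rho\le1$ and absorb the term $\rho^2$.
\end{proof}

\subsection{Counterexamples}
\begin{proof}[Proof of Proposition~\ref{prop-counter}]
\emph{The model.} Let $X$ be uniform on $[0,1]$, and let $S$ be uniform on $\{0,1\}$ and independent of $X$. With $w_l(x)=\operatorname{sign}\sin(2^l\pi x)$, set
\[
f^*(x,s)=x+s,\qquad Y=X+\tfrac12+(2S-1)\beta(X),\qquad
\beta=\begin{cases}1/2&\text{in (i)},\\ \sum_{l\ge1}l^{-2}w_l&\text{in (ii)}.\end{cases}
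\]
Take $\cL(q,y)=\phi(q-y)$, where $\phi$ is smooth and even, $\phi''>0$, both $\phi'$ and $\phi''$ are bounded, and $\phi(t)=t^2$ for $|t|\le6$. Since $|Y|<4$, this is the squared loss for predictions in $[-2,2]$. The score determines $(X,S)$ almost surely, so Assumption~\ref{a1} holds. We have $U=X$ and, by symmetry, $\tQ(u)=u+\frac12$. Also $\cE(Q)=\|g\|_2^2$ on $\cQ$. In (i), $Y=f^*(X,S)$, and $\cC(x,q)=\phi(q-x)$ satisfies Assumptions~\ref{a2} and~\ref{a3}.

\emph{The first step.} Let $j=\lceil\frac14\log_2n\rceil$ and $\varepsilon=2^{-j}$. Put $\kappa=\varepsilon/4$ in (i) and $\kappa=\varepsilon/j^2$ in (ii). Let $N$ be the least power of two with $N^{k+1}\ge1/\kappa$, and let $G=\{x\in[0,1]:\sin(2\pi Nx)>0\}$. For large $n$, the set $G$ is, up to endpoints, a union of dyadic intervals of length $2\varepsilon$. Set $\hf(x,1)=f^*(x,1)$ and $\hf(x,0)=T(x)$, where $T(x)=x$ off $G$, and on $G$
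\[
T(x)=\varepsilon\lceil x/\varepsilon\rceil\quad\text{in (i)},\qquad T(x)=x+\varepsilon w_j(x)\quad\text{in (ii)}.
\]
In (ii), $T$ exchanges the two halves of each of these intervals, so $T(X)$ is uniform and there are no ties. In both cases $|\hf-f^*|\le\varepsilon$, so the original tail condition $\mP(|\hf-f^*|>t\mid S)\le2\exp(-2t^2/r_{n,d}^2)$ holds with $r_{n,d}=2\varepsilon$. In both cases $\beta(x)(T(x)-x)$ has average $\kappa$ on each of these intervals.

\emph{The criterion.} Let $V=T(X)$ if $S=0$ and $V=X$ if $S=1$. In each group, the distribution function of $V$, evaluated at $V$, equals $V$ almost surely. The Dvoretzky--Kiefer--Wolfowitz inequality thus gives $\max_i|\hU_i-V_i|=O_p(n^{-1/2})=O_p(\varepsilon^2)$. Since $g'$ and $g''$ are bounded,
\begin{align*}
\mE[\ell_Q(V,Y)]&=\int_0^1\Big\{\tfrac12g(T)^2+\tfrac12g^2+(T-x)g(T)+\beta\,\big(g(T)-g\big)\Big\}dx\\
&=\|g\|_2^2+\kappa\int_Gg'+O(\varepsilon\|g\|_2+\varepsilon^2).
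\end{align*}
Apply Lemma~\ref{lem-noise} to $\pm\ell_Q(V_i,Y_i)$ with $c=1/2$. Uniformly over $Q\in\cQ$, we obtain
\[
\kappa\int_Gg'-O_p(\varepsilon^2)\le\frac1n\sum_i\ell_Q(\hU_i,Y_i)\le2\|g\|_2^2+\kappa\int_Gg'+O_p(\varepsilon^2).
\]
Let $g_0(u)=aN^{-k}\cos(2\pi Nu)$ with $a=(2\pi)^{-k}/2$, so that $\tQ+g_0$ is an increasing member of $\cQ$. Then
\[
2\|g_0\|_2^2+\kappa\int_Gg_0'=a^2N^{-2k}-2a\kappa N^{1-k}\le-a\kappa N^{1-k}.
\]
Moreover, $\kappa N^{1-k}\asymp\kappa^{2k/(k+1)}$ is of larger order than $\varepsilon^2$. Comparing $\hQ$ with $\tQ+g_0$ shows that $\|\hg'\|_2\ge-\int_G\hg'\ge aN^{1-k}/2$ with probability tending to one. By \eqref{eq-mult}, $\|\hg\|_2$ is then at least a constant times $N^{-k}\asymp\kappa^{k/(k+1)}$. Finally, $d(\hf_{\fair},f^*_{\fair})\ge\|\hg\|_2-O_p(\varepsilon)$ by Lemma~\ref{lem-rank}.
\end{proof}

\subsection{Extension to weaker hypotheses}
The two lemmas also show what remains true without Assumptions~\ref{a2} and~\ref{a3}.

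\textbf{Consistency.} Keep Assumptions~\ref{a4}, \ref{a6} and~\ref{a7}, and suppose only that $\cL(\cdot,y)$ is $L(y)$-Lipschitz with $\mE[L(Y)^2]<\infty$. Apply Lemma~\ref{lem-noise} to $\ell_Q(U_i,Y_i)$. For each fixed $c>0$, the definition of $\hQ$ and Lemma~\ref{lem-rank} give
\[
\cE(\hQ)\le4cR^2+\Gamma+\frac{2R}n\sum_iL(Y_i)\Delta_i=4cR^2+o_p(1).
\]
Hence $d(\hQ,\tQ)=o_p(1)$ whenever $\cE$ has a positive infimum outside each $d$-neighborhood of $\tQ$ in $\cQ$. This is Theorem~1 of \citet{feng2026}.

\textbf{Rate.} Under Assumptions~\ref{a4}--\ref{a7} alone, \eqref{eq-taylor} gives
\[
\ell_Q(\hU_i,Y_i)\ge\ell_Q(U_i,Y_i)-\tfrac\lambda2g(U_i)^2-B\Delta_i|g'(U_i)|-C\Delta_i^2.
\]
Let $D_n=O_p(n^{-1/2})$ be the Kolmogorov distance between the empirical law of the $U_i$ and the uniform law, and let $\bar\Delta^2=n^{-1}\sum_i\Delta_i^2$. Integration by parts yields $n^{-1}\sum_ig'(U_i)^2\le(\|g'\|_2+2RD_n)^2$. By Lemma~\ref{lem-noise}, the Cauchy--Schwarz inequality and \eqref{eq-mult},
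\[
\tfrac\lambda4\|\hg\|_2^2\le\Gamma+C\bar\Delta\big(\|\hg\|_2^{1-1/k}+D_n+\bar\Delta\big).
\]
By Lemma~\ref{lem-rank}, both errors are therefore $O_p\big((r_{n,d}\vee n^{-1/2})^{k/(k+1)}\big)$. Proposition~\ref{prop-counter} shows that the exponent of $r_{n,d}$ cannot be increased.

\end{document}
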